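# Off on a Tangent: A Short Proof of the Equivalence Between Maximum Likelihood Estimation and Control Variates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exponential family with some mean parameters known, the others can be estimated by a maximum likelihood estimator (MLE) or by a control variate estimator (CVE). Kang et al. (2026) proved that the MLE and the optimal CVE have the same asymptotic variance, by computing both variances and matching them. We give a proof that computes neither. The optimal control variate weights form a tangent vector to the model, and the likelihood is stationary in that direction exactly when the two estimators agree. The proof needs no Fisher information, no block matrix inversion, and no general limit theorem for the MLE, whose asymptotic normality comes out as a conclusion.

## 1 INTRODUCTION

Sketching algorithms often have side information available. When an inner product is estimated from random projections, for example, the norms of the two vectors may be known exactly. Such information can constrain a likelihood (Li et al., 2006), or it can supply control variates (CV). Kang et al. (2026, Theorem 4) showed that in an exponential family the two uses give the same asymptotic variance reduction. Their proof raises two questions.

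**Question One:** The two variances are derived separately and then identified by the Schur complement formula. Can we see that they agree without deriving them?

**Question Two:** The variance of the MLE is taken from the general theorem on its asymptotic normality. A CVE is just a sample mean, so is the ordinary central limit theorem enough?

**The answer to both is yes.**

### 1.1 REVIEW OF EXPONENTIAL FAMILIES

Let $x_1,\dots,x_n$ be independent with density $\exp\{\eta^\top T(x)-\psi(\eta)\}g(x)$, where $T(x)\in\mathbb R^p$, and put $y=\frac1n\sum_i T(x_i)$. The canonical parameter $\eta$ ranges over the convex set $\Omega$ on which the density can be normalized. The family is *regular* if $\Omega$ is open. It is *minimal* if $w^\top T$ is almost surely constant only for $w=0$. We assume both.

### 1.2 OUR CONTRIBUTIONS AND PAPER ORGANIZATION

**Contribution One:** We prove the theorem of Kang et al., with no added hypotheses, by comparing the estimators instead of their variances.

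**Theorem 1** (Informal Theorem 2). *The MLE equals the CVE whose weights are optimal at the fitted parameter. Its asymptotic variance is therefore the variance of the optimal CVE.*

The shortest earlier argument we know is a compressed form of the one by Kang et al. It quotes the asymptotic normality of the MLE, the Fisher information in mean coordinates (see Graczyk and Mamane, 2014, Theorem 3.1), the formula for the optimal CV variance, and the block inversion formula. Our proof uses none of these four results.

Its ingredients are classical. Aitchison and Silvey (1958) treat constrained MLEs with Lagrange multipliers. Wedderburn (1974) and Matthews and Crowther (1995) compute MLEs under constraints on the mean by iterated regression adjustments. Cox and Wermuth (1990) approximate the MLE of a reduced model by one such adjustment, which in our setting is a CVE. The tangency we use is a form of the orthogonality of mixed parameters (Barndorff-Nielsen, 1978), and Kang et al. mention a related condition from information geometry without pursuing it. Glynn and Szechtman (2002) give limit theory for estimated CV weights, as well as a link to nonparametric maximum likelihood.

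The identity in Theorem 1 is also known. Kang et al. (2026, Theorem 6) derive it after their main theorem, again by block inversion, to justify an algorithm. What we add is the route: the identity can be read off directly, and the main theorem follows from it.

**Contribution Two:** The same argument shows that the global MLE exists with probability tending to one and differs from the optimal CVE by $o_P(n^{-1/2})$.

Section 2 sets up the estimators, Section 3 states the theorem, Section 4 discusses it, and Section 5 concludes. Appendix A works through an example, and Appendix B contains the proofs.

## 2 BACKGROUND AND PROBLEM SETUP

Under $\eta$, the cumulant generating function of $T$ is $h\mapsto\psi(\eta+h)-\psi(\eta)$. It is finite near $0$, hence smooth there, and its first two derivatives give

$$
\mu(\eta):=\nabla\psi(\eta)=\mathbb E_\eta(y),\qquad \mathbf V(\eta):=\nabla^2\psi(\eta)=n\,\mathrm{Cov}_\eta(y). \tag{1}
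$$

Minimality gives $\mathbf V(\eta)\succ0$ throughout $\Omega$. The smoothness and definiteness hypotheses of Kang et al. thus hold automatically.

Let $\eta_0$ be the true parameter and $\nu=\mu(\eta_0)$. We split the indices into $E=\{1,\dots,t\}$ and $K=\{t+1,\dots,p\}$. The subvector $\nu_K$ is known, and the target is $\alpha^\top\nu_E$ for a fixed $\alpha\in\mathbb R^t$. The model is therefore

$$
\mathcal M=\{\eta\in\Omega:\ \mu_K(\eta)=\nu_K\}.
$$

### 2.1 REVIEW OF MAXIMUM LIKELIHOOD ESTIMATION

Up to a factor $n$ and an additive constant, the log-likelihood is the strictly concave function

$$
\ell_y(\eta)=\eta^\top y-\psi(\eta),\qquad\text{with}\qquad \nabla\ell_y(\eta)=y-\mu(\eta). \tag{2}
$$

The MLE is $\hat\nu_E=\mu_E(\hat\eta)$, where $\hat\eta$ is any measurable choice of maximizer of $\ell_y$ on $\mathcal M$. If there is no maximizer, $\hat\eta$ is set to a fixed element of $\mathcal M$.

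**Lemma 1.** *A maximizer exists with probability tending to one, and $\hat\eta\to\eta_0$ in probability.*

The proof, in Appendix B.1, is the usual concavity argument (see, e.g., Hjort and Pollard, 1993).

### 2.2 REVIEW OF CONTROL VARIATES

The CVE with weights $c\in\mathbb R^{p-t}$ is

$$
Z(c)=\alpha^\top y_E+c^\top(y_K-\nu_K).
$$

Stack its coefficients as $w=(\alpha,c)\in\mathbb R^p$. For every $\eta\in\mathcal M$,

$$
Z(c)-\alpha^\top\mu_E(\eta)=w^\top\big(y-\mu(\eta)\big). \tag{3}
$$

So under $\eta$ the CVE is unbiased, with variance $w^\top\mathbf V(\eta)w/n$. This is a strictly convex quadratic in $c$, and it is smallest exactly when

$$
\big(\mathbf V(\eta)\,w\big)_K=0. \tag{4}
$$

Equation (4) is a linear system for $c$ with continuous coefficients and invertible matrix $\mathbf V_{KK}(\eta)$. Its solution $c(\eta)$, the vector of *optimal weights at $\eta$*, is therefore continuous in $\eta$.

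The optimal CVE is $Z^\star=Z(c(\eta_0))$. We write $\sigma^2=n\,\mathrm{Var}(Z^\star)$, which does not depend on $n$.

## 3 EQUIVALENCE OF MLE AND CVE

**Theorem 2.** *Consider a regular minimal exponential family with mean parameter $\nu$, where $\nu_K$ is known, and let $\alpha\in\mathbb R^t$. For every $n$, whenever the likelihood has a maximizer on $\mathcal M$,*

$$
\alpha^\top\hat\nu_E=Z\big(c(\hat\eta)\big). \tag{5}
$$

*As $n\to\infty$, $\sqrt n\,(\alpha^\top\hat\nu_E-Z^\star)\to0$ in probability, and*

$$
\sqrt n\,\big(\alpha^\top\hat\nu_E-\alpha^\top\nu_E\big)\ \xrightarrow{\ d\ }\ \mathcal N(0,\sigma^2). \tag{6}
$$

*Thus the asymptotic variance $\sigma^2/n$ of the MLE equals $\mathrm{Var}(Z^\star)$, and the two estimators give the same variance reduction over $\alpha^\top y_E$.*

The idea is that $\mathbf V$ plays two roles. As a covariance matrix, it makes Equation (4) say that $w$ is **optimal**. As the Jacobian of $\mu$, it makes the same equation say that $w$ is **tangent** to $\mathcal M$. At the MLE, the derivative of $\ell_y$ in a tangent direction $w$ is zero, and by Equations (2) and (3) that derivative is the CVE minus the MLE. Appendix B.2 gives the full proof.

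**Corollary 1** (Kang et al., 2026, Corollary 1). *If the parameter $\nu$ instead satisfies $\mu=\mathbf A\nu$ with $\mathbf A$ invertible, then Theorem 2 holds with $\mathbf A^{-1}y$ in place of $y$.*

*Proof.* Replace $T$ by $\mathbf A^{-1}T$ and $\eta$ by $\mathbf A^\top\eta$. The densities are unchanged, the family remains regular and minimal, and its mean parameter is now $\nu$. ∎

## 4 DISCUSSION

**Observation 1:** The work has not been moved into a citation. Beyond elementary calculus and linear algebra, the proof uses the Lagrange multiplier rule, the law of large numbers, the central limit theorem, and Slutsky's theorem. The usual proof of asymptotic normality of the MLE already needs the last three, together with a consistency argument and a Taylor expansion of the score. Here nothing is expanded, because Equation (5) is exact.

**Observation 2:** Equation (5) uses only the stationarity of $\hat\eta$ on $\mathcal M$. Theorem 2 therefore also holds if the MLE is defined as a consistent root of the likelihood equations. In that case Lemma 1 is not needed.

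**Observation 3:** The passage from Equation (5) to Equation (6) uses only the consistency of the weights. Weights computed from a consistent initial estimate, or from sample covariances, give the same limit. In this model, differences between those implementations do not appear in the asymptotic variance.

## 5 CONCLUSION

The MLE and the optimal CVE have the same asymptotic variance because they are the same expression $Z(c(\eta))$, evaluated at the fitted parameter and at the true one.

**Limitations:** As in Kang et al., asymptotic variance refers to the limiting Normal distribution. We make no claim about the variance of the MLE at small $n$, or about the convergence of algorithms that iterate Equation (5).

# Supplementary Materials

## A AN EXAMPLE WITH THE BIVARIATE NORMAL

Let $(u,v)$ be zero-mean bivariate Normal with known variances $a,b$ and unknown covariance $s$. Take $T=(uv,u^2,v^2)$ and $\alpha=1$. Then

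$$
\mathbf V=\begin{pmatrix}ab+s^2&2as&2bs\\2as&2a^2&2s^2\\2bs&2s^2&2b^2\end{pmatrix},
\qquad
w=\Big(1,\ \frac{-bs}{ab+s^2},\ \frac{-as}{ab+s^2}\Big),
$$

since this $w$ is orthogonal to the last two rows. Equation (5) becomes

$$
\hat s=y_1-\frac{\hat s\,\big[b(y_2-a)+a(y_3-b)\big]}{ab+\hat s^2}.
$$

Clearing the denominator gives the cubic likelihood equation of Li et al. (2006). Equation (6) gives their asymptotic variance, with $\sigma^2=w^\top\mathbf Vw=(ab-s^2)^2/(ab+s^2)$.

## B PROOFS

### B.1 PRELIMINARY LEMMA

*Proof of Lemma 1.* Let $B\subset\Omega$ be a closed ball with center $\eta_0$ and radius $r>0$. The strictly concave function $\ell_\nu$ has zero gradient at $\eta_0$. By compactness, there is $\delta>0$ with $\ell_\nu(\eta)-\ell_\nu(\eta_0)\le-\delta$ on the sphere $\partial B$.

Replacing $\nu$ by $y$ adds $(\eta-\eta_0)^\top(y-\nu)$ to this difference. So if $\|y-\nu\|<\delta/r$, then $\ell_y<\ell_y(\eta_0)$ on $\partial B$, and by concavity on all of $\Omega\setminus B$. Maximizing over $\mathcal M$ is then the same as maximizing over the compact set $\mathcal M\cap B$, which contains $\eta_0$. Hence maximizers exist, and all of them lie in $B$.

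By the law of large numbers, $\|y-\nu\|<\delta/r$ with probability tending to one. Since $r$ can be arbitrarily small, the lemma follows. ∎

### B.2 PROOF OF THE EQUIVALENCE

The Lagrange multiplier rule states that if a $C^1$ function has a local maximum subject to $C^1$ equality constraints, and the constraint gradients are linearly independent there, then its gradient lies in their span.

*Proof of Theorem 2.* By Equation (1), the gradients at $\hat\eta$ of the constraints $\mu_j=\nu_j$, $j\in K$, are the rows of $\mathbf V(\hat\eta)$ indexed by $K$. They are linearly independent, so $\nabla\ell_y(\hat\eta)=y-\mu(\hat\eta)$ lies in their span. By Equation (4), $\hat w=(\alpha,c(\hat\eta))$ is orthogonal to these same rows. With Equation (3), this gives

$$
0=\hat w^\top\big(y-\mu(\hat\eta)\big)=Z\big(c(\hat\eta)\big)-\alpha^\top\hat\nu_E,
$$

which is Equation (5).

By Lemma 1, we therefore have, with probability tending to one,

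$$
\sqrt n\,\big(\alpha^\top\hat\nu_E-Z^\star\big)=\big(c(\hat\eta)-c(\eta_0)\big)^\top\sqrt n\,(y_K-\nu_K).
$$

The first factor tends to zero in probability, by Lemma 1 and the continuity of $c$. The second is bounded in probability, having mean zero and a covariance independent of $n$. So the left side tends to zero in probability.

Finally, $Z^\star$ is an average of $n$ i.i.d. variables with mean $\alpha^\top\nu_E$ and variance $\sigma^2$. The central limit theorem and Slutsky's theorem give Equation (6). ∎

### B.3 REMARK ON THE FISHER INFORMATION

Kang et al. write the asymptotic variance as $\alpha^\top\mathcal I^{-1}\alpha$, where $\mathcal I$ is the Fisher information for $\nu_E$. Theorem 2 does not need this expression, but Equation (4) also shows directly that it equals $\mathrm{Var}(Z^\star)$.

Evaluate everything at $\eta_0$. Since $\mathbf V$ is invertible, $\nu_E$ is a local coordinate on $\mathcal M$, and $\mathbf J=\partial\eta/\partial\nu_E$ satisfies $\mathbf V\mathbf J=\binom{\mathbf I_t}{\mathbf 0}$. The score is $n\mathbf J^\top(y-\nu)$, so $\mathcal I=n\mathbf J^\top\mathbf V\mathbf J\succ0$.

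By Equation (4), the optimal $w$ satisfies $\mathbf Vw=(\beta,0)=\mathbf V\mathbf J\beta$ for some $\beta\in\mathbb R^t$. Hence $\mathcal I\beta=n(\mathbf V\mathbf J)^\top w=n\alpha$, and

$$
\alpha^\top\mathcal I^{-1}\alpha=\frac{\alpha^\top\beta}{n}=\frac{w^\top\mathbf Vw}{n}=\mathrm{Var}(Z^\star).
$$
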